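# On the detection of noise from the non-uniqueness of a quadratic programming-based solution to quantized linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When quantized data can be fitted exactly, the quadratic programming (QP)-based method for linear regression returns a polytope of solutions. This report shows that the volume of the polytope detects noise that the fit cannot see. The setting is a dithered uniform quantizer of unit step, with $n$ parameters, $N\ge 24n$ samples and Gaussian noise of standard deviation $\sigma\le 1/4$. For every regression matrix of full column rank, the volume detects the noise once $\sigma$ exceeds a constant times $n^{3/4}/N$. Under an incoherent input condition, no test improves on this order, and the data are still fitted exactly with high probability up to $\sigma=n^{1-\gamma}/N$, for any fixed $\gamma>0$ and large $n$. The variance $\sigma^2$ can be estimated with an error of order $(n+N\sigma)^{3/2}/N^2$, which is optimal under the same condition.

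## 1 Introduction

The QP-based method of [7][16] estimates a linear regression from quantized outputs by least squares, treating the outputs before quantization as additional unknowns confined to their quantization intervals. Zhang and Wang [17] study when its solution is unique. Their complete input condition excludes records that are reproduced exactly by several noise-free models. For such a record the QP criterion vanishes on a polytope, and the maximum likelihood estimate of the noise variance is zero.

This report asks whether an excluded record can nevertheless show that the system is noisy, and how weak the noise may then be.

Earlier work on dithered data mostly concerns the regression coefficients. The error of an arbitrary point of the polytope is bounded in [10], for random regressors and no noise. A scalar parameter in Gaussian noise is treated in [11]. For random regressors, Compton and Schramm [3] show that the optimal error for the coefficients is $\max\{\sqrt{\sigma n/N},\,n/N\}$ up to logarithms, so that noise below $n/N$ does not affect this rate. Likelihood inference on the noise level of a single rounded Gaussian sample is discussed in [14]. Without quantization, it is known that the noise level can sometimes be estimated from interpolated data with $N<n$ [6]. We know of no earlier determination of the detection threshold, or of the rate for the noise variance, in quantized regression with a growing number of parameters.

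For a dithered quantizer of unit step, $N\ge24n$ and Gaussian noise with $\sigma\le1/4$, the answers are as follows.

- For every input of full rank, noise of order $n^{3/4}/N$ makes the polytope detectably too small. The same test applies to a wide class of symmetric noises.
- For incoherent inputs this order is optimal, although the polytope survives almost up to $\sigma=n/N$. A random binary input to a finite impulse response (FIR) system is incoherent with high probability if $N\ge n\log n$.
- For every input of full rank, $\sigma^2$ can be estimated at the rate $(n+N\sigma)^{3/2}/N^2$, which is optimal for incoherent inputs.

Section 2 describes the model, Section 3 states the results, and Section 4 proves them.

## 2 The QP-based method and its solution set

Let
$$z_t=\phi_t^T\theta+e_t,\qquad t=1,\dots,N,$$
with known $\phi_t\in\mathbb R^n$, unknown $\theta\in\mathbb R^n$ and independent noise samples $e_t$. The matrix $\Phi$ with rows $\phi_t^T$ is always assumed to have full column rank, and
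$$\rho:=n/N\le 1/24 .$$
As in [17], write $\Phi=Q_0R_0$ with $[Q_0\ Q_1]$ orthogonal, so that $Q_1^T\Phi=0$.

The quantizer $q$ rounds to the nearest integer and is used with subtractive dither:
$$y_t=q(z_t+d_t)-d_t,$$
where the $d_t$ are independent, uniform on $[-\frac12,\frac12]$ and independent of the noise. The dither can be read off from $y_t$. By [12], the data vector is
$$Y=\Phi\theta+w,\qquad w=\eta+e, \tag{1}$$
where $\eta$ is uniform on $[-\frac12,\frac12]^N$ and independent of $e$. The case without dither is discussed in Section 4.7.

The QP-based method solves
$$\min_{\vartheta,Z}\ |Z-\Phi\vartheta|^2\qquad\text{s.t. }\ \|Z-Y\|_\infty\le\tfrac12 . \tag{2}$$
Define
$$\Theta(Y):=\{\vartheta:\|Y-\Phi\vartheta\|_\infty\le\tfrac12\},\qquad v(Y):=\operatorname{vol}\Theta(Y).$$
If $\Theta(Y)$ is not empty, the solutions of (2) are the pairs $(\vartheta,\Phi\vartheta)$ with $\vartheta\in\Theta(Y)$. Thus $v(Y)>0$ implies an exact fit, infinitely many solutions, and the failure of Condition 2 in Definition 1 of [17].

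Proposition 1 of [17] is not used below, and it needs a further hypothesis. For the rows $(1,0),(0,1),(1,0),(0,1)$ and $Y=(0,0,2,0)^T$, its three conditions hold, yet every $\vartheta=(1,x)^T$ with $|x|\le\frac12$ is optimal.

## 3 The volume test and the incoherent input condition

Since $v(Y)=v(w)$, the law of the volume does not depend on $\theta$. The number $H_0:=-\mathbb E\log v(\eta)$ depends only on $\Phi$. For $\alpha\in(0,1)$, the *volume test* declares that noise is present when
$$-\log v(Y)>H_0+\sqrt{8n/\alpha}. \tag{3}$$

**Proposition 1** *There is an absolute constant $C$ such that, for every $\Phi$ as in Section 2 and every $\theta$:*

1. *if $e=0$, then $\operatorname{Var}\log v(Y)\le 8n$, and (3) has probability at most $\alpha$;*
2. *if the $e_t$ are symmetric and*
$$\mathbb P\big(\sigma_0\le|e_t|\le\tfrac12\big)\ge\tfrac14\ \text{ for all }t,\qquad \sigma_0:=\frac{C}{\alpha}\,\frac{n^{3/4}}{N},$$
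*then (3) has probability at least $1-\alpha$.*

Part 2 covers Gaussian noise with $\sigma_0\le\sigma\le1/4$. In the remaining propositions, $e\sim\mathcal N(0,\sigma^2I)$ with $0\le\sigma\le1/4$, and
$$\Delta(\sigma):=\frac{(n+N\sigma)^{3/2}}{N^2}.$$

**Proposition 2** *For every $\Phi$ as in Section 2 and every $\alpha\in(0,1)$, there is an estimator $\hat\sigma$ such that, for all $\theta$ and all $\sigma\in[0,1/4]$,*
$$\mathbb P\Big(|\hat\sigma^2-\sigma^2|>C\alpha^{-1/2}\Delta(\sigma)\Big)\le\alpha ,$$
*where $C$ is an absolute constant.*

These bounds are sharp for the following inputs.

**Definition 1** *The input is called* incoherent *with constant $K\ge1$ if there is a matrix $F\in\mathbb R^{N\times n}$, with the same column space as $\Phi$ and with rows $f_t^T$, such that*

1. *$|f_t|=1$ for all $t$, and $F^TF\preceq (K/\rho)\,I$;*
2. *$\chi:=\rho^2\sum_{s\ne t}(f_s^Tf_t)^8\le K$.*

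Condition 1 says that, in suitable coordinates, the regressors have equal length and no direction is excited much more than the average. Condition 2 limits the number of nearly parallel regressors. It follows from Condition 1 if $|f_s^Tf_t|\le n^{-1/6}$ for all $s\neq t$.

The *risk* of a test between two noise levels is the sum of its two error probabilities, each maximized over $\theta\in\mathbb R^n$.

**Proposition 3** *Let the input be incoherent with constant $K$. There are $c,C>0$, depending only on $K$, with the following properties.*

1. *Every test between the noise levels $0$ and $\sigma$ has risk at least $1-C\sigma N/n^{3/4}$.*
2. *For each $\sigma\in[0,1/4]$ there is $\sigma'\in[0,1/4]$, with $|\sigma'^2-\sigma^2|\le\Delta(\sigma)$, such that every estimator of the noise variance errs by at least $c\Delta(\sigma)$ with probability at least $1/4$, for some $\theta$ and one of the levels $\sigma,\sigma'$.*
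3. *If $\gamma>0$ and $\sigma\le n^{1-\gamma}/N$, then $\mathbb P(v(Y)=0)\le C'n^{-2\gamma}$, where $C'$ depends only on $K$ and $\gamma$.*

Consider incoherent inputs with $K$ fixed, $n\to\infty$ and
$$n^{3/4}/N\ll\sigma\le n^{1-\gamma}/N .$$
With probability tending to one, infinitely many noise-free models reproduce the record exactly. Yet the volume test rejects the noise-free hypothesis, and $\sigma^2$ can be estimated with vanishing relative error.

The last proposition gives examples and shows that Condition 2 cannot be dropped. An FIR system with input $u$ has $\phi_t=(u(t-1),\dots,u(t-n))^T$.

**Proposition 4**

1. *If $N\ge n\log n$, an FIR input of independent uniform signs has full rank and is incoherent with $K=64$, with probability at least $1-7/n$. Incoherent matrices $\Phi$ with an absolute constant $K$ exist for all $N\ge24n$.*
2. *Under Condition 1 alone, every test between $0$ and $\sigma$ has risk at least $1-C\sigma N/\sqrt n$, where $C$ depends only on $K$.*
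3. *An FIR input of period $n$ and full rank, with $n$ dividing $N$, satisfies Condition 1 with $K=1$. For this input, $\Theta(Y)$ is empty with probability at least $1-\exp(-c\min\{n,\sigma^2N^2/n\})$, where $c>0$ is absolute.*

Among inputs satisfying Condition 1, the detection threshold therefore lies between the orders $\sqrt n/N$ and $n^{3/4}/N$, and both are attained. We do not determine it for each intermediate input, and we do not treat binary or saturating quantizers.

## 4 Proofs

The upper bounds come first. Weak noise raises the entropy of $Q_1^TY$ by at least a constant times $\sigma^2N^2/n$, while its log-density fluctuates by only $O(\sqrt n)$. Both facts are derived from the QP problem. The lower bounds are then reduced to counting the small singular values of a randomly weighted $Q_1$.

### 4.1 Some notations

The letters $c,C$ denote positive constants, which are absolute in Sections 4.1–4.4. A function on $\mathbb R^N$ is *invariant* if it is unchanged by adding any $\Phi h$ to its argument.

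Call a noise *log-concave* if each $e_t$ is zero or has a log-concave density. Let $g_t$ be the density of $w_t$, and put
$$L(x):=\int_{\mathbb R^n}\prod_t g_t(x_t-\phi_t^Th)\,dh,\qquad H(w):=-\mathbb E\log L(w).$$
The function $L$ is invariant, and it is log-concave by Prékopa's theorem. It equals $v$ when $e=0$. The density of $Q_1^Tw$ at $Q_1^Tx$ is $|\det R_0|L(x)$, so $H(w)$ is the entropy of $Q_1^Tw$ up to a constant depending only on $\Phi$.

If $L^\circ$ belongs to another noise law, then for all real $A,B$,
$$\mathbb P\big(-\log L^\circ(w)\le A,\ -\log L(w)\ge A+B\big)\le e^{-B}, \tag{4}$$
because $L\le e^{-B}L^\circ$ on this event.

Anderson's theorem [1] is used in the following form. If the law of $X$ is a mixture of even log-concave densities and $\mathcal A$ is convex and symmetric, then for each vector $x$ the function $\lambda\mapsto\mathbb P(X+\lambda x\in\mathcal A)$ is even and nonincreasing in $|\lambda|$.

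An index $t$ is *essential* if the other rows of $\Phi$ do not span $\mathbb R^n$. For a non-essential $t$, a *predictor* is a measurable function $b_t(x)$ that does not depend on $x_t$ and satisfies $b_t(x+\Phi h)=b_t(x)+\phi_t^Th$.

Finally, $\kappa$ denotes an upper bound on all the norms $(\mathbb E|e_t|^3)^{1/3}$.

### 4.2 The QP problem with narrowed intervals

Fix $s\in[0,\frac12]$ and $a=\frac12-s$. Let $T$ act on each component by $x\mapsto\operatorname{sign}(x)(|x|-a)_+$. Choose $\zeta\in\mathbb R^n\setminus\{0\}$ outside every proper subspace spanned by regressors, and consider
$$\min_h\ \tfrac12|T(x-\Phi h)|^2+\zeta^Th . \tag{5}$$
This is problem (2) with intervals of half-width $a$, after elimination of $Z$. The linear term breaks ties, and $\zeta$ will tend to zero along a ray.

The next lemma combines two familiar ideas: the divergence of a projection counts degrees of freedom [9], and active constraints count leave-one-out errors [5].

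**Lemma 1** *Problem (5) has a unique solution $h$. The residual $r(x)=T(x-\Phi h)$ is invariant and Lipschitz, and has the following properties.*

1. *Almost everywhere, $\partial r_t/\partial x_t=\mathbf 1\{r_t\ne0\}-\pi_t(x)$, where $\pi_t\ge0$ and $\sum_t\pi_t=n$.*
2. *If $t$ is essential, then $r_t\neq0$. Otherwise there is a predictor $b_t$ such that $r_t\ne0$ exactly when $|x_t-b_t(x)|>a$.*
3. *$\limsup_{\zeta\to0}\mathbb E|r(w)|^2\le N(s+\kappa)^3$.*

*Proof.* The criterion is convex, differentiable and coercive. A point $h$ is optimal exactly when $r=T(x-\Phi h)$ satisfies $\Phi^Tr=\zeta$. In that case $x-\Phi h-r$ is a subgradient of $a\|\cdot\|_1$ at $r$, so $r$ is the unique minimizer of
$$\tfrac12|r|^2-r^Tx+a\|r\|_1\qquad\text{s.t. }\ \Phi^Tr=\zeta. \tag{6}$$
Hence $r(x)$ is invariant and, being a proximal map, Lipschitz. By the choice of $\zeta$, the rows indexed by the support $A$ of $r$ span $\mathbb R^n$. The equations $\phi_t^Th=x_t-r_t-a\operatorname{sign}r_t$, $t\in A$, therefore determine $h$.

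On each of the finitely many sets where the sign vector of $r$ is fixed, these equations and $\Phi^Tr=\zeta$ give $r_A=(I-\Pi)x_A+\text{const}$. Here $\Pi$ is the orthogonal projector onto the column space of $\Phi_A$, which has dimension $n$. This proves part 1.

An essential index belongs to $A$. For any other $t$, let $h^{(t)}$ solve (5) without row $t$, and put $b_t=\phi_t^Th^{(t)}$. If $|x_t-b_t|\le a$, then $h^{(t)}$ is optimal for the full problem, so $r_t=0$. If $r_t=0$, then $h$ is optimal without row $t$, so $h=h^{(t)}$ and $|x_t-b_t|\le a$. This proves part 2.

For part 3, compare $r$ in (6) with $\bar r=\Phi(\Phi^T\Phi)^{-1}\zeta$. Strong convexity and $r^Tx-a\|r\|_1\le|r||Tx|$ give
$$|r|^2\le|r|\,(|Tx|+|\bar r|)+|\bar r|\,(|x|+\sqrt N).$$
As $\bar r\to0$, the upper limit is at most $\mathbb E|Tw|^2$. Integration over $\eta_t$ gives $\mathbb E(|w_t|-a)_+^2\le\frac23\mathbb E(s+|e_t|)^3\le(s+\kappa)^3$. ∎

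### 4.3 Some lemmas

**Lemma 2** *The density $g$ of $\eta_t+\mathcal N(0,\sigma^2)$, $\sigma>0$, satisfies $\int g'^2/g\le3/\sigma$ and $\int g''^2/g\le12/\sigma^3$.*

*Proof.* Put $\psi=-g'/g$. Log-concavity gives $\psi'\ge0$, and $\psi'(x)=\sigma^{-2}-\sigma^{-4}\operatorname{Var}(\eta_t\mid x)\le\sigma^{-2}$. We have $\int g|\psi|=2g(0)\le2$ and, by parts, $\int g|\psi|^3=2\int g|\psi|\psi'\le4/\sigma^2$. The Cauchy–Schwarz inequality gives the first bound. For the second, use $(g''/g)^2=(\psi^2-\psi')^2\le\psi^4+\psi'^2$, together with $\int g\psi^4=3\int g\psi^2\psi'$ and $\int g\psi'=\int g\psi^2$. ∎

**Lemma 3** *Let $g$ be a log-concave density on $\mathbb R$ with $\bar g:=\sup g\le1$. If $g$ has mass $p$ outside some interval of length one, then $\int g\log^2(g/\bar g)\le8p$.*

*Proof.* For $y>0$, let $\ell(y)$ be the length of $\{g>\bar ge^{-y}\}$. This function is concave and nondecreasing. Decomposing $g$ into level sets gives $\bar g\int_0^\infty\ell e^{-y}dy=1$ and
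$$p\ge\bar g\int_0^\infty(\ell-1)_+e^{-y}dy\ge\int_0^\infty(\bar g\ell-1)(1-e^{-y})e^{-y}dy=\frac{\bar g}{4}\int\ell'\,d\mu .$$
Here $d\mu=2(e^{-y}-e^{-2y})dy$ is a probability measure, and the last step is an integration by parts.

The function $\ell'$ is nonincreasing, while $y^2/(1-e^{-y})$ is increasing and has $\mu$-mean $4$. Chebyshev's association inequality gives
$$\int g\log^2(g/\bar g)=\frac{\bar g}2\int\frac{y^2\ell'(y)}{1-e^{-y}}\,d\mu\le2\bar g\int\ell'\,d\mu\le8p.\qquad∎$$

The general bound for log-concave densities (see [4]) gives $\operatorname{Var}\log L(w)\le N-n$. For weak noise, the next lemma replaces the dimension $N-n$ by a multiple of the codimension $n$.

**Lemma 4** *For log-concave noise, $\operatorname{Var}\log L(w)\le8n+80N\kappa$.*

*Proof.* We first show that, for any predictors,
$$\operatorname{Var}\log L(w)\le8\sum_{t\text{ non-essential}}\mathbb P\big(|w_t-b_t(w)|>\tfrac12\big). \tag{7}$$
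By the Efron–Stein inequality [2], the variance is at most $\sum_t\mathbb E(\log L(w)-G_t)^2$ whenever $G_t$ does not depend on $w_t$. If $t$ is essential, the $t$-th coordinate vector lies in the column space of $\Phi$. Then $L(w)$ does not depend on $w_t$, and this term can be taken to be zero.

Otherwise, let $U$ be the least squares residual of $(w_j)_{j\ne t}$ on the rows $j\ne t$, and let $X=w_t-b_t(w)$. For the least squares predictor, $(U,X)$ is an invertible linear image of $Q_1^Tw$. Any other predictor differs from that one by a function of $U$. Consequently
$$L(w)=m(U)\,g_U(X)$$
for some function $m$, where $g_U$ is the conditional density of $X$ given $U$, and $g_U$ is log-concave. Also $g_U\le1$, since $\eta_t$ is independent of $(U,X-\eta_t)$. Take $G_t=\log(m(U)\sup g_U)$ and apply Lemma 3 conditionally on $U$. This proves (7).

We may assume $\kappa>0$, since the case $\kappa=0$ follows in the limit. Let $w'=w+e'$ with an independent $e'\sim\mathcal N(0,\kappa^2I)$, and use Lemma 1 with $s=0$. For fixed $e'$, the map $x\mapsto b_t(x+e')$ is a predictor. The function $y\mapsto\mathbb P(|\eta_t+y|>\frac12)=\min(1,|y|)$ is 1-Lipschitz. Averaging (7) over $e'$ therefore gives
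$$\tfrac18\operatorname{Var}\log L(w)\le N\kappa+\sum_t\mathbb P(r_t(w')\ne0)=N\kappa+n+\mathbb E\operatorname{div}r(w').$$
Integrate by parts in the variables $\eta_t+e_t'$. By Lemma 2,
$$\mathbb E\operatorname{div}r(w')\le\big(\mathbb E|r(w')|^2\big)^{1/2}(3N/\kappa)^{1/2}.$$
The components of $e+e'$ have third-moment norm at most $3\kappa$. By Lemma 1, the upper limit of the right side as $\zeta\to0$ is at most $9N\kappa$. ∎

**Lemma 5** *Let $w=w^\circ+\varepsilon$, where $w^\circ$ has the form (1) with log-concave noise and $\varepsilon$ is independent of its constituents. Suppose that at least $N/8$ components of $\varepsilon$ are independent and centred with variance $\delta^2$, all Gaussian or all uniform, and that the others are zero. If $\kappa\le1$ bounds the third-moment norms of the total noise in $w$, then*
$$H(w)-H(w^\circ)\ge c\,\frac{\delta^2N^2}{n+N\kappa}.$$

*Proof.* The left side is the mutual information $I$ between $\varepsilon$ and $Q_1^Tw$. Use Lemma 1 with $s=\min\{\frac12,12\rho+\kappa\}$, so that $s\ge12\rho$ and $\kappa\le2s$. The vector $r=r(w)$ is a function of $Q_1^Tw$.

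We have $\mathbb E\exp(x^T\varepsilon)\le\exp(\delta^2|x|^2/2)$ for every $x$. The variational formula for relative entropy [2], applied given $Q_1^Tw$, therefore yields
$$I\ge\lambda\,\mathbb E\varepsilon^Tr-\tfrac12\lambda^2\delta^2\,\mathbb E|r|^2\qquad\text{for all }\lambda. \tag{8}$$

For a nonzero component, integration by parts gives $\mathbb E\varepsilon_tr_t=\mathbb E[\tau(\varepsilon_t)\,\partial r_t/\partial x_t]$. Here $\tau=\delta^2$ in the Gaussian case and $\tau(x)=(3\delta^2-x^2)/2$ in the uniform case. In both cases $\mathbb E\tau=\delta^2$ and $0\le\tau\le3\delta^2/2$.

Given everything except $\eta_t$, part 2 of Lemma 1 shows that $r_t\ne0$ with probability at least $1-2a=2s$. By part 1,
$$\mathbb E\varepsilon^Tr\ge\delta^2\big(sN/4-3n/2\big)\ge\delta^2sN/8 .$$
By part 3, $\limsup\mathbb E|r|^2\le27Ns^3$. Letting $\zeta\to0$ and optimizing (8) gives $I\ge c\delta^2N/s$, as required. ∎

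### 4.4 Upper bounds for arbitrary inputs

**Proof of Proposition 1.** Part 1 follows from Lemma 4 and Chebyshev's inequality.

For part 2, write $\sigma_0=Mn^{3/4}/N$ with $M\ge1$. The hypothesis forces $\sigma_0\le\frac12$, hence $N\ge2M$. The set $\mathcal A$ on which (3) fails is convex and symmetric. It suffices to prove $\mathbb P(w\in\mathcal A)\le C/M$.

Let $J=\{t:\sigma_0\le|e_t|\le\frac12\}$. By Hoeffding's inequality, $\mathbb P(|J|<N/8)\le e^{-N/32}\le C/M$. Condition on magnitudes $|e_t|$ for which $|J|\ge N/8$. For $t\in J$, the density of $w_t$ is then
$$\tfrac12\mathbf 1\{|x|\le\tfrac12+|e_t|\}+\tfrac12\mathbf 1\{|x|\le\tfrac12-|e_t|\},$$
a mixture of centred uniform densities.

By Anderson's theorem, $\mathbb P(w\in\mathcal A)$ does not decrease if the $e_t$ with $t\notin J$ are set to zero. Nor does it decrease if the $e_t$ with $t\in J$ are then replaced, one at a time, by uniform variables on $[-\sigma_0,\sigma_0]$. It remains to treat this log-concave noise.

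With $\kappa=\sigma_0$, Lemmas 4 and 5 give
$$\operatorname{Var}\log L(w)\le88Mn,\qquad G:=H(w)-H_0\ge\frac{cM^2n^{3/2}}{n+Mn^{3/4}}\ge\frac c2M\sqrt n .$$
If $M$ is a large enough multiple of $1/\alpha$, then $\sqrt{8n/\alpha}\le G/3$. Apply (4) with $L^\circ=v$, $A=H_0+G/3$ and $B=G/3$:
$$\mathbb P(w\in\mathcal A)\le\mathbb P\big(-\log L(w)<H(w)-G/3\big)+e^{-G/3}\le C/M.\qquad∎$$

**Proof of Proposition 2.** Write $L_x,H_x$ for Gaussian noise of standard deviation $x$, and put $B_x=n+Nx$. Lemma 4 with $\kappa=2x$ bounds the corresponding variance by $160B_x$. A grid point $x=j/N$, $0\le j\le\lceil N/4\rceil$, is *accepted* if
$$-\log L_x(Y)\le H_x+\sqrt{320B_x/\alpha}.$$
Let $\hat\sigma$ be the smallest accepted point, or $1/4$ if there is none.

Let $x$ be the first grid point with $x\ge\sigma$. At noise level $x$ it is accepted with probability at least $1-\alpha/2$. By Anderson's theorem the same holds at level $\sigma$. When it is accepted,
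$$\hat\sigma^2-\sigma^2\le(2N\sigma+1)/N^2\le2\Delta(\sigma).$$

Now consider the grid points with $x^2\le\sigma^2-M\Delta(\sigma)$. There are at most $B_\sigma$ of them. For each, Lemma 5 gives $H_\sigma-H_x\ge G:=cM\sqrt{B_\sigma}$. If $M$ is a large enough multiple of $\alpha^{-1/2}$, their acceptance thresholds are at most $H_\sigma-2G/3$. By (4), the probability that one of them is accepted is at most
$$\mathbb P\big(-\log L_\sigma(w)<H_\sigma-G/3\big)+B_\sigma e^{-G/3}\le CB_\sigma/G^2\le\alpha/2 .\qquad∎$$

### 4.5 Lower bounds under the incoherent input condition

Give $R_0\theta$ the prior $\mathcal N(0,R^2I)$. The law of $(Q_0^TY,Q_1^TY)$ is then within $\mathbb E|w|/R$, in total variation, of the product of this Gaussian law and the law of $Q_1^Tw$. Letting $R\to\infty$ shows that a test between two noise levels has risk at least one minus the total variation distance between the two laws of $Q_1^Tw$. Let $D(\sigma)$ be this distance for the levels $0$ and $\sigma$.

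We first write the uniform density as a mixture of smooth ones. Let $\Lambda$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Lambda'(y)=140y^3(1-y)^3$ in between. Put $d(x)=\frac12-|x|$. On $(-\frac12,\frac12)$,
$$1=\Lambda(3+\log_2d)+\sum_{j\ge3}\big[\Lambda(j+1+\log_2d)-\Lambda(j+\log_2d)\big].$$
Give the first term the scale $\frac14$. Split the $j$-th bracket into its left and right pieces, and give both the scale $2^{-j}$. Generate each $\eta_t$ by choosing a piece with probability equal to its integral, then sampling from its normalized density $g_t$.

Let $\xi_t$ be the scale of the chosen piece. The $\xi_t$ are i.i.d., and
$$\xi_t/2\le d(\eta_t)\le2\xi_t,\qquad\mathbb P(\xi_t\le y)\le4y. \tag{9}$$
Up to affine changes of variable there are only two pieces. Both are $C^3$, are positive inside their supports, and vanish to order exactly four at the endpoints. Hence
$$\int g_t'^2/g_t\le C\xi_t^{-2},\qquad\int g_t''^2/g_t\le C\xi_t^{-4}. \tag{10}$$

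Let $\Xi=\operatorname{diag}(\xi_t)$, let $\lambda_1,\dots,\lambda_{N-n}$ be the singular values of $\Xi Q_1$, and define
$$\Psi_k(\sigma):=\mathbb E\sum_i\min\{1,(\sigma/\lambda_i)^{2k}\}.$$

**Lemma 6** *For every $\Phi$ and every integer $k\ge1$,*
$$D(\sigma)^2\le C\,\Psi_2(\sigma),\qquad\mathbb P(v(Y)=0)\le C_k\Psi_k(\sigma).$$

*Proof.* Condition on the chosen pieces. Put
$$W=Q_1^T\Xi^2Q_1,\qquad\tilde e=\Xi^2Q_1W^{-1}Q_1^Te .$$
Since $Q_1^T\tilde e=Q_1^Te$, we may replace $e$ by $\tilde e$. Its covariance is $\Gamma=\sigma^2\Xi M\Xi$, where $M=\Xi Q_1W^{-2}Q_1^T\Xi$ has nonzero eigenvalues $\lambda_i^{-2}$.

Let $g=\prod_tg_t$. Differentiating $g*\mathcal N(0,y\Gamma)$ in $y\in[0,1]$ bounds the distance between the laws of $\eta$ and $\eta+\tilde e$ by $\frac14\|\operatorname{tr}(\Gamma\nabla^2g)\|_{L^1}$. In the expansion
$$\frac{\operatorname{tr}(\Gamma\nabla^2g)}{g}=\sum_t\Gamma_{tt}\frac{g_t''}{g_t}+2\sum_{s<t}\Gamma_{st}\frac{g_s'}{g_s}\frac{g_t'}{g_t},$$
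the terms are orthogonal in $L^2(g)$, because every ratio has mean zero. By (10), the distance is at most
$$C\sigma^2\|M\|_F=C\Big(\sum_i(\sigma/\lambda_i)^4\Big)^{1/2}.$$
It is also at most one. Averaging over the pieces and using Jensen's inequality gives the first claim.

If $|\tilde e_t|<\xi_t/2$ for all $t$, then $\eta+\tilde e$ lies in the open cube by (9), so $v(Y)>0$. By Markov's inequality, the conditional probability of the contrary is at most
$$C_k\sigma^{2k}\sum_tM_{tt}^k\le C_k\sigma^{2k}\operatorname{tr}M^k.$$
Truncating at one and averaging gives the second claim. ∎

Two published inequalities for independent positive semidefinite random matrices $X_t$ are needed. For an integer $m\ge2$, the matrix Rosenthal inequality [8, Corollary 7.4] gives
$$\mathbb E\operatorname{tr}\Big(\sum X_t\Big)^m\le C_m\Big[\operatorname{tr}\Big(\sum\mathbb EX_t\Big)^m+\sum\mathbb E\operatorname{tr}X_t^m\Big]. \tag{11}$$
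If $X_t\preceq I$ and $\beta\ge0$, then by [13, Lemmas 3.4 and 5.8],
$$\mathbb E\operatorname{tr}\exp\Big(\beta\sum X_t\Big)\le\operatorname{tr}\exp\Big((e^\beta-1)\sum\mathbb EX_t\Big). \tag{12}$$

**Lemma 7** *Let $\nu(y)=\#\{i:\lambda_i\le y\rho\}$. Then $\mathbb E\nu(y)\le4ny$ for all $y>0$. Under Condition 1, for every integer $m\ge4$ and $0<y\le1$,*
$$\mathbb E\nu(y)\le C\,(ny^{m+1}+\chi y^2),$$
*where $C$ depends only on $K$ and $m$.*

*Proof.* There is a subspace $\mathcal E\subset\ker\Phi^T$ of dimension $\nu(y)$ on which $|\Xi x|\le y\rho|x|$. Its dimension is at most $\#\{t:\xi_t\le y\rho\}$, so (9) gives the first bound.

Put $\delta=(2\sqrt{m+1}+2)y$. If $\delta>1$, the second bound follows from the first, so assume $\delta\le1$. Let $S=\{t:\xi_t\le\delta\rho\}$. Each index belongs to $S$ independently, with probability $p\le4\delta\rho$. Let $P$ be the matrix with rows $(\delta\rho/\xi_t)f_t^T$, $t\notin S$. Let $\nu_1$ count the eigenvalues of $P^TP$ above $m+1$, and let $\nu_2$ count those of $F_SF_S^T$ below $\frac14$.

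*Step 1: $\nu(y)\le\nu_1+\nu_2$.* For $x\in\mathcal E$, put $z=(\Xi x)_{S^c}/(\delta\rho)$. Then $|x_{S^c}|\le|z|\le(y/\delta)|x|$, and $F^Tx=0$ reads $F_S^Tx_S=-P^Tz$. Imposing $\nu_1+\nu_2$ linear conditions on $x$ ensures
$$|P^Tz|\le\sqrt{m+1}\,|z|,\qquad|F_S^Tx_S|\ge|x_S|/2 .$$
It follows that $|x|\le(2\sqrt{m+1}+1)(y/\delta)|x|$, which forces $x=0$.

*Step 2: the bound on $\nu_1$.* By (9), $\mathbb E\min\{1,(\delta\rho/\xi_t)^2\}\le8\delta\rho$, so $\mathbb EP^TP\preceq8K\delta I$. Inequality (12) with $e^\beta=1/\delta$ gives $\mathbb E\nu_1\le e^{8K}n\delta^{m+1}$.

*Step 3: the bound on $\nu_2$.* The matrix $A=F_SF_S^T-I$ has zero diagonal, and $\nu_2\le(4/3)^{2m}\operatorname{tr}A^{2m}$. Split $\{1,\dots,N\}$ into $I_1,I_2$ by fair coin tosses, and let $S_j=S\cap I_j$. Then $A$ is twice the average, over splittings, of the sum of its two off-diagonal blocks. By convexity of the Schatten norm, it suffices to bound, for a fixed splitting,
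$$E:=\mathbb E\operatorname{tr}\Big(\sum_{t\in S_2}a_ta_t^T\Big)^m,\qquad a_t=F_{S_1}f_t .$$

Given $S_1$, the mean of the sum is at most $4K\delta F_{S_1}F_{S_1}^T$ in the semidefinite order. By (11),
$$E\le C\delta^m\,\mathbb E\operatorname{tr}(F_{S_1}^TF_{S_1})^m+Cp\sum_{t\in I_2}\mathbb E|a_t|^{2m}.$$
Two more applications of (11), the second to scalars, give
$$\mathbb E\operatorname{tr}(F_{S_1}^TF_{S_1})^m\le C(n\delta^m+Np)\le Cn\delta,\qquad\mathbb E|a_t|^{2m}\le C\Big(\delta^m+p\sum_{s\ne t}(f_s^Tf_t)^{2m}\Big).$$
Since $|f_s^Tf_t|\le1$ and $2m\ge8$, we obtain $E\le C(n\delta^{m+1}+\chi\delta^2)$. The three steps prove the lemma. ∎

**Proof of Proposition 3.** Let $x=\sigma/\rho\le1$ and $k\ge2$. Under Condition 1, Lemma 7 with $m=2k$ gives
$$\Psi_k(\sigma)=2kx^{2k}\int_x^\infty\frac{\mathbb E\nu(y)}{y^{2k+1}}\,dy\le C(nx^{2k}+\chi x^2), \tag{13}$$
with $C$ depending only on $K$ and $k$.

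For part 1 we may assume $x\le n^{-1/4}$, as the claim is otherwise trivial. Lemma 6, (13) and $\chi\le K$ give
$$D(\sigma)\le Cn^{1/4}x=C\sigma N/n^{3/4}.$$
For part 3, use Lemma 6 and (13) with $(2k-2)\gamma\ge1$.

For part 2, it suffices to find $\sigma'$ with $|\sigma'^2-\sigma^2|$ of order $\Delta(\sigma)$ such that the two laws of $Q_1^Tw$ are at distance at most $1/3$. The test that selects the variance nearer to the estimate then has risk at least $2/3$, which gives the claim.

If $\sigma\le\rho$, take $\sigma'^2=\sigma^2+cn^{3/2}/N^2$. Convolution does not increase total variation, so the distance is at most $D(\sqrt c\,n^{3/4}/N)\le1/3$ for small $c$.

If $\sigma>\rho$, take $\sigma'^2=\sigma^2-c\sigma^{3/2}/\sqrt N$. For $c\le\frac12$ this is at least $\sigma^2/2$, because $N\sigma\ge1$. The derivative of the density of $w$ with respect to the noise variance is half its Laplacian. By Lemma 2 and orthogonality, its $L^1$ norm is at most $C\sqrt{N/\sigma^3}$ between the two levels. The distance is thus at most $Cc\le1/3$ for small $c$. ∎

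### 4.6 Random and periodic inputs

**Proof of Proposition 4.** For part 1, take $F=\Phi/\sqrt n$.

For a fixed nonzero $h\in(\mathbb Z/3\mathbb Z)^n$, each successive equation $\phi_t^Th=0$ involves a new input sample and allows at most one of its two values. So $\Phi$ is rank-deficient with probability at most $3^n2^{-N}\le1/n$.

For $s\ne t$, the products $u(s-i)u(t-i)$, $1\le i\le n$, are independent signs, because the pairs $\{s-i,t-i\}$ form a union of paths. Hence $\mathbb E(f_s^Tf_t)^8\le105/n^4$, $\mathbb E\chi\le105/n^2$ and $\mathbb P(\chi>64)\le2/n^2$.

Cut $\Phi$ into $m=\lceil N/n\rceil$ Toeplitz blocks of $n$ rows, extending the input if necessary. Each block is the upper left corner of a circulant matrix of order $2n-1$. These circulants have a common orthonormal eigenbasis. If $\hat u_j(\omega)$ denotes their eigenvalues, then
$$\|\Phi\|^2\le\max_\omega\sum_{j=1}^m|\hat u_j(\omega)|^2 .$$
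Each $\hat u_j(\omega)$ is a sum of $2n-1$ independent signs with coefficients of modulus one. Comparison with a Gaussian vector gives $\mathbb E\exp(|\hat u_j(\omega)|^2/(8n))\le\sqrt2$.

Blocks whose indices have the same parity are independent. For each $\omega$ and each parity, the partial sum therefore exceeds $8n(m+2\log n)$ with probability at most $n^{-2}$. So, with probability at least $1-4/n$,
$$\|\Phi\|^2\le16n(m+2\log n)\le64N .$$
This proves the FIR statement.

A matrix of independent signs satisfies the same estimates on the rank and on $\mathbb E\chi$. For all $N\ge n$ it also satisfies $\|\Phi\|\le C\sqrt N$ with probability at least $3/4$ [15, Theorem 4.4.5]. This proves the existence statement.

For part 2, Condition 1 gives $\chi\le\rho^2\sum_{s,t}(f_s^Tf_t)^2\le Kn$. By Lemma 6 and (13), $D(\sigma)\le C\sqrt n\,\sigma/\rho=C\sigma N/\sqrt n$ when $\sigma\le\rho$. For larger $\sigma$ the claim is trivial.

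For part 3, $\Phi$ consists of $N/n$ copies of an invertible matrix, so $F$ may be taken to consist of copies of the identity. The set $\Theta(Y)$ is empty as soon as one residue class modulo $n$ contains indices $s,t$ with $w_s>\frac12$ and $w_t<-\frac12$. For a given index, each of these inequalities has probability at least $\sigma/7$. Splitting a class into two halves shows that it contains such a pair with probability at least $c\min\{1,\sigma N/n\}^2$. The $n$ classes are independent, which gives the bound. ∎

### 4.7 Back to the quantizer without dither

Without dither, no guarantee like Proposition 1 can hold for every $\theta$. If $\theta=0$ and $|e_t|<\frac12$, all outputs are zero. The upper bounds do survive on average over $\theta$ when the regressors are linearly independent over the rationals, which is true for almost every $\Phi$.

Indeed, let $\theta$ be uniform on $[-R,R]^n$ and $y_t=q(z_t)$. Since $k^T\Phi\ne0$ for every nonzero $k\in\mathbb Z^N$, the nontrivial Fourier coefficients of the law of $\Phi\theta$ modulo $\mathbb Z^N$ tend to zero as $R\to\infty$. Hence $Y-\Phi\theta$ converges in law to $\eta+e$.

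The test and the estimator are determined by finitely many invariant convex sets, whose boundaries have measure zero. Their error probabilities, averaged over $\theta$, therefore converge to those bounded in Propositions 1 and 2.
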